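# Robust estimation of mean and Cholesky coefficients for elliptical longitudinal data with dropouts and a growing number of visits

Claude

*Autonomous unpublished manuscript*

Qin and Zhu (2015) proved the asymptotic normality of a robust estimator of the regression and modified Cholesky coefficients in a linear model with elliptical errors and dropouts missing at random. Their number of visits $m$ is fixed. We construct a modified estimator whose linear contrasts are asymptotically normal whenever $m/n\to0$, where $n$ is the number of subjects. We assume a fixed number of covariates, subject to moment and non-degeneracy conditions, an error scale that does not degenerate, and a completion probability bounded away from zero. No moment of the errors and no model for the covariance or the dropout process is needed. The sandwich covariance estimator is consistent, and every contrast is estimated at the rate of the complete-data normal model. Under normal errors, the efficiency can be made arbitrarily close to one. The same holds for the mean under normal scale mixtures, given an inverse moment of the scale and information spread over many visits. A lower bound shows that these efficiency results require $m/n\to0$.

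**Keywords:** Cholesky decomposition; diverging number of visits; elliptical distribution; longitudinal data; missing data; robustness

## 1. Introduction

Many longitudinal studies follow their subjects over a large number of visits. The additional visits can greatly improve the estimation of the mean, provided that the within-subject covariance is taken into account. The modified Cholesky decomposition [14] expresses this covariance through a sequence of regressions. With $m$ visits they have $m(m-1)/2$ coefficients, which may far exceed the number $n$ of subjects.

Long studies also lose subjects, often for reasons related to earlier responses. Pan *et al.* [12] treated this problem by inverse probability weighting, which needs a dropout model. Aue *et al.* [2] used the likelihood of a Gauss–Markov process, and Frahm and Jaekel [7] extended Tyler's estimator to incomplete data of fixed dimension. The closest work to ours is Qin and Zhu [15]. They observed that, for elliptical errors, an odd score of a Cholesky innovation remains unbiased under dropouts missing at random (MAR). Their Theorem 1 gives the joint $n^{1/2}$-asymptotic normality of a robust estimator of the regression and Cholesky coefficients, for fixed $m$.

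The available theory for growing dimension does not extend that theorem to all $m=o(n)$. Results for large clusters [5,19] concern marginal estimating equations, which are generally biased under MAR. For general estimating equations with $d$ parameters, Lin *et al.* [9] reach roughly $d^{3/2}\ll n$, which here means $m^3\ll n$. The conditions of Portnoy [13] and Mammen [10] give roughly $m\ll n^{2/3}$, even for one Cholesky regression with the mean known. Proportionally many regressors are allowed by Lei *et al.* [8], for strongly convex losses and light-tailed errors, and by Bellec *et al.* [3], for normal designs. In our problem the score is bounded, the errors may have no moments, and the regressors are selected by an unknown mechanism. Moreover, $m$ regressions are coupled through the mean.

In this paper, we modify the estimator of [15] and strengthen its theorem in three ways, under the conditions of Section 4. First, asymptotic normality and sandwich inference hold for every sequence of linear contrasts as soon as $m/n\to0$, with no logarithmic loss. Second, each contrast has the precision of the complete-data normal model up to a constant factor. For the mean, the rate can therefore be $(nm)^{-1/2}$ instead of $n^{-1/2}$. Third, the estimator is nearly efficient under normal errors and, for the mean in long studies, under many heavy-tailed laws. No estimator has this efficiency property in general if $m/n$ stays away from zero.

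Sections 2 and 3 give the model and the method. The results are stated in Section 4 and discussed in Section 5. Proofs are in the Appendix.

## 2. Models

Consider $n$ independent and identically distributed subjects with
$$
Y_{ij}=X_{ij}^T\beta_0+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}
$$
where $\beta_0\in\mathbb R^p$ and $p$ is fixed. The number $m\ge2$ and the distribution of a subject may depend on $n$. Let $X_i$ be the $m\times p$ matrix of covariates. The subscript $<j$ selects the first $j-1$ entries or rows, and the subscript $(j)$ selects the leading $j\times j$ block of a matrix.

The errors are elliptical with a positive definite scatter matrix $\Sigma_0=LL^T$, where $L$ is lower triangular with diagonal $b_1,\dots,b_m>0$. That is,
$$
\epsilon_i=Lz_i,\qquad z_i=\tau_iU_i,
$$
where $\tau_i>0$, and $U_i$ is uniform on the sphere of radius $m^{1/2}$ and independent of $(\tau_i,X_i)$. The law of $\tau_i$ is unknown and may depend on $X_i$. The Cholesky coefficients $\xi_{0j}\in\mathbb R^{j-1}$ are defined by
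$$
\epsilon_{ij}=\xi_{0j}^T\epsilon_{i,<j}+e_{ij},\qquad e_{ij}=b_jz_{ij}.
$$
As in Theorem 1 of [15], the parameter of interest is $\theta_0=(\beta_0^T,\xi_{02}^T,\dots,\xi_{0m}^T)^T$.

The covariates are always observed, and $R_{ij}$ indicates that $Y_{ij}$ is observed. We assume $1=R_{i1}\ge\dots\ge R_{im}$ and MAR, so that $P(R_{ij}=1\mid R_{i,j-1}=1,X_i,Y_i)$ is a function of $(X_i,Y_{i,<j})$. This function is arbitrary and may vanish for some histories. The conditional law of $(R_{i1},\dots,R_{ij})$ given $(X_i,Y_i)$ involves only $(X_i,z_{i,<j})$. Hence
$$
z_{ij}\text{ is symmetric given }\mathcal F_{ij}=\sigma(X_i,z_{i,<j},R_{i1},\dots,R_{ij}). \tag{2}
$$
This is the symmetry used in [15].

Our benchmark for rates is the Fisher information for $\theta_0$ of one completely observed normal subject,
$$
\mathcal I_0=\operatorname{diag}\big(J,\ \Sigma_{0(1)}/b_2^2,\ \dots,\ \Sigma_{0(m-1)}/b_m^2\big),\qquad J=E(X_i^T\Sigma_0^{-1}X_i).
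$$

## 3. Proposed method

Let $\psi=\rho'$ be odd and bounded, with a derivative that is positive, bounded and Lipschitz. An example is the smoothed Huber score $\psi(x)=x(1+x^2/c_\psi^2)^{-1/2}$. Fix tuning constants $\lambda\ge1$ and $\alpha\in(0,1/2)$. Write
$$
\epsilon_i(\beta)=Y_i-X_i\beta,\qquad e_{ij}(\beta,\xi_j)=\epsilon_{ij}(\beta)-\xi_j^T\epsilon_{i,<j}(\beta).
$$
Terms involving the past are absent when $j=1$.

We use a projection estimator of scatter of the type introduced by Maronna *et al.* [11]. Given positive semidefinite matrices $B_i$, let $Q(a)$ be the empirical $(1-\alpha)$-quantile of the numbers $a^TB_ia$. Let $\mathcal P\{B_i\}$ be a positive definite matrix $B$ for which $\sup_{a\ne0}|\log\{a^TBa/Q(a)\}|$ is within 1 of its infimum.

Split the subjects into three auxiliary groups $\mathcal N_1,\mathcal N_2,\mathcal N_3$ of size $n_0=\lceil(nm)^{1/2}\rceil$ and a main group $\mathcal N$ of size $N=n-3n_0$. If $m/n\to0$, then $m/n_0\to0$ and $N/n\to1$.

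*Step 1.* On $\mathcal N_1$, let $\tilde\beta$ minimize $\sum_i\rho\{\epsilon_{i1}(\beta)/\max(1,|X_{i1}|)\}$, and put
$$
\tilde\Sigma=\mathcal P\{\epsilon_i(\tilde\beta)\epsilon_i(\tilde\beta)^T:R_{im}=1\},\qquad \tilde J=\mathcal P\{X_i^T\tilde\Sigma^{-1}X_i\}.
$$

*Step 2.* Measure the leverage of the past residuals and of the covariates by
$$
M_{ij}^2=\frac{\epsilon_{i,<j}(\tilde\beta)^T\{\tilde\Sigma_{(j-1)}\}^{-1}\epsilon_{i,<j}(\tilde\beta)}{j-1},\qquad \tilde T_i=\operatorname{tr}(\tilde J^{-1}X_i^T\tilde\Sigma^{-1}X_i),
$$
with $M_{i1}=0$. Let $\lambda_j=\lambda$ for $j\le\lambda$ and $\lambda_j=1/\lambda$ for $j>\lambda$, and put
$$
w_{ij}=1/\max(\lambda_j,\ M_{ij},\ \tilde T_i^{1/2}/\lambda).
$$
Compute the least median scale [17]
$$
s_j=\inf_{\xi_j}\operatorname{med}\{w_{ij}|e_{ij}(\tilde\beta,\xi_j)|:i\in\mathcal N_2,\ R_{ij}=1\}\big/\Phi^{-1}(3/4),
$$
where $\Phi$ is the standard normal distribution function. The final weights are $W_{ij}=R_{ij}w_{ij}/s_j$.

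*Step 3.* For each $j\ge2$, let $\hat\xi_j(\beta)$ minimize the convex function $\sum_{i\in\mathcal N}\rho\{W_{ij}e_{ij}(\beta,\xi_j)\}$. Let $\tilde\xi_j$ be the corresponding minimizer on $\mathcal N_3$ at $\beta=\tilde\beta$.

*Step 4.* Let $\hat\beta$ be the limit of Newton's iteration, started at $\tilde\beta$, for the equation
$$
\sum_{i\in\mathcal N}\sum_{j=1}^mW_{ij}(X_{ij}-X_{i,<j}^T\tilde\xi_j)\,\psi\big\{W_{ij}e_{ij}(\beta,\hat\xi_j(\beta))\big\}=0. \tag{3}
$$
The estimator $\hat\theta$ consists of $\hat\beta$ and the $\hat\xi_j(\hat\beta)$. It is set to zero if a step is undefined.

**Remark 1.** In [15], the past residuals stay fixed at the first-visit estimator $\hat\beta_f$, and this limits the rate. For example, take an intercept only, no dropouts, $\psi(x)=x$, unit weights, and a known recursion $\epsilon_{ij}=\epsilon_{i,j-1}/2+e_{ij}$ with standard normal $e_{ij}$. The equation of [15] for the mean gives
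$$
\hat\beta-\beta_0=(nm)^{-1}\sum_{i,j}e_{ij}+\tfrac12(1-m^{-1})(\hat\beta_f-\beta_0).
$$
This is of order $n^{-1/2}$, although $J$ is of order $m$. Equation (3) updates the residuals with $\beta$. Its multiplier uses $\tilde\xi_j$ from a separate group, as with split-sample instruments [1], so that biases do not accumulate over the visits.

## 4. Asymptotic properties

Let $x_i=L^{-1}X_iJ^{-1/2}$ have rows $x_{ij}^T$, so that $\sum_jEx_{ij}x_{ij}^T=I$. Put $\kappa_j=(E|x_{ij}|^4)^{1/4}$. We assume the following conditions, in which $q>0$ and $\bar\kappa<\infty$ do not depend on $n$.

(C.1) $P(R_{im}=1)\ge q$.

(C.2) The laws of $\log\tau_i$ form a tight sequence.

(C.3) $J$ is positive definite, $\sum_j\kappa_j^2\le\bar\kappa$ and $\sum_jE(R_{ij}x_{ij}x_{ij}^T)\succeq qI$. The tuning constant satisfies $\alpha<1/(4\bar\kappa^2)$.

(C.4) The law of $(X_{i1},\epsilon_{i1})$ does not depend on $n$, $E(X_{i1}X_{i1}^T)$ is nonsingular, and $\|J\|\le\bar\kappa m$.

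Condition (C.2) covers normal errors and multivariate $t$ errors with any fixed degrees of freedom. The bound on $\sum_j\kappa_j^2$ holds for every $\Sigma_0$ if linear functions of $X_i$ have uniformly comparable $L^4$ and $L^2$ norms, as for non-random or jointly normal covariates. The next inequality says that dropout does not remove almost all of the information on $\beta_0$. It holds, for example, if $P(R_{im}=1\mid X_i)\ge q$.

A non-degenerate first visit is also required in [15]. The bound on $\|J\|$ holds if $\|\Sigma_0^{-1}\|$ and $E|X_{ij}|^2$ are bounded. For a model that does not change with $n$, and small $\alpha$, the conditions reduce to a positive completion probability, finite fourth moments of the covariates and a non-degenerate first visit.

For $f\in\mathbb R^p$ and $u\in\mathbb R^{j-1}$, let $[f;u]_j$ be the vector with $f$ in the position of $\beta$, $u$ in the position of $\xi_j$, and zeros elsewhere. Put $D_{ij}=[X_{ij}-X_{i,<j}^T\xi_{0j};\ \epsilon_{i,<j}]_j$ and
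$$
S=\sum_jE\{W_{ij}^2\psi'(W_{ij}e_{ij})D_{ij}D_{ij}^T\},\qquad K=\sum_jE\{W_{ij}^2\psi^2(W_{ij}e_{ij})D_{ij}D_{ij}^T\},
$$
and let $\Omega=S^{-1}KS^{-1}$. The expectations are over a subject of the main group, given $\mathcal N_1$ and $\mathcal N_2$. Define $\hat S$, $\hat K$ and $\hat\Omega$ by averaging over $\mathcal N$, with $e_{ij}(\hat\beta,\hat\xi_j(\hat\beta))$ in place of $e_{ij}$ and $[X_{ij}-X_{i,<j}^T\tilde\xi_j;\ \epsilon_{i,<j}(\hat\beta)]_j$ in place of $D_{ij}$.

**Theorem 1.** *Assume the model of Section 2, (C.1)–(C.4) and $m/n\to0$. Then Steps 1–4 are well defined with probability tending to one, and the following hold.*

*(a) For any non-random matrices $\Lambda_n$ with a fixed number $k$ of linearly independent rows,*
$$
n^{1/2}(\Lambda_n\Omega\Lambda_n^T)^{-1/2}\Lambda_n(\hat\theta-\theta_0)\to N(0,I_k)\quad\text{in distribution}.
$$

*(b) $\|\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}-I\|\to0$ in probability, in operator norm.*

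*(c) For some constant $C$, $C^{-1}\mathcal I_0^{-1}\preceq\Omega\preceq C\mathcal I_0^{-1}$ with probability tending to one.*

Thus Wald tests and intervals for a fixed number of contrasts are asymptotically valid, and $J^{1/2}(\hat\beta-\beta_0)=O_p(n^{-1/2})$. The dimension of $\theta_0$ may be of any order smaller than $n^2$.

We next consider efficiency. Suppose that $z_i=\sigma_iZ_i$, where $Z_i\sim N(0,I_m)$, $\sigma_i>0$ and $X_i$ are independent, and that the dropouts are generated from $(X_i,Y_i)$ as before. If the $\sigma_i$ were revealed and the $b_j$ were known, the Fisher information of one incompletely observed subject would be
$$
\mathcal I=\sum_jE(R_{ij}\sigma_i^{-2}b_j^{-2}D_{ij}D_{ij}^T).
$$
Let $\operatorname{eff}(\psi)=\{E\psi'(Z)\}^2/E\psi^2(Z)$ for $Z\sim N(0,1)$. For the smoothed Huber score, $\operatorname{eff}(\psi)\to1$ as $c_\psi\to\infty$.

**Theorem 2.** *In this mixture model, assume the conditions of Theorem 1, and let $\sigma_i$ have a fixed law with $E\sigma_i^{-4}<\infty$. For each $\eta>0$ and every sufficiently large fixed $\lambda$, the following hold with probability tending to one.*

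*(a) If $\sigma_i\equiv1$, then $(1-\eta)\mathcal I^{-1}\preceq\operatorname{eff}(\psi)\,\Omega\preceq(1+\eta)\mathcal I^{-1}$.*

*(b) If $m\to\infty$ and $\kappa_j\to0$ for each fixed $j$, the same inequalities hold for the blocks of $\Omega$ and $\mathcal I^{-1}$ that correspond to $\beta$.*

Part (b) includes Cauchy errors. It holds because a long history reveals the scale of a subject, which the weights then remove.

Finally, we show that the range of $m$ cannot be enlarged. Take $p=1$, $m\ge3$, $X_{i1}=X_{im}=1$ and all other $X_{ij}=0$. With $Z_i\sim N(0,I_m)$, let
$$
\epsilon_{ij}=Z_{ij}\ (j<m),\qquad \epsilon_{im}=g^T(\epsilon_{i2},\dots,\epsilon_{i,m-1})^T+m^{-1/2}Z_{im}, \tag{4}
$$
where $g\in\mathbb R^{m-2}$ is unknown. Only the last response can be missing, and it is observed independently with probability $q$. Then $J=m+1$, and (C.1)–(C.4) hold, for small $\alpha$, with constants free of $(\beta_0,g)$. The block of $\mathcal I^{-1}$ for $\beta$ is $1/(1+qm)$.

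**Theorem 3.** *In model (4), let $m/n\to\nu\in(0,\infty]$. For every estimator $\check\beta$ and every $s>0$,*
$$
\liminf_n\ \sup_{\beta_0,g}P\big[\{n(1+qm)\}^{1/2}|\check\beta-\beta_0|>s\big]\ge2\Phi\big\{-s(1-\nu/q)_+^{1/2}\big\}.
$$

When $m/n\to0$, Theorems 1 and 2 apply along every sequence $(\beta_0,g)$, so the tuning constants can bring this maximal risk arbitrarily close to $2\Phi(-s)$. No estimator does so when $\nu>0$. When $\nu\ge q$, even the rate in Theorem 1 is unattainable. The mechanism is the classical cost of covariance adjustment [16].

## 5. Discussions and future work

Under (C.1)–(C.4), robust joint inference on the mean and the Cholesky coefficients needs only $m/n\to0$, whatever the MAR dropout mechanism. Like Theorem 1 of [15], our results do not cover the innovation variances. The $s_j$ are only working scales.

The proofs use the preliminary estimators only through Lemma 1 below, except that Theorem 2 also uses the form of $s_j$. The versions in Steps 1 and 2 are expensive to compute, and in Theorem 1 any others satisfying that lemma may replace them. Given these estimators, the contribution of each subject to (3) is bounded, but we have not studied breakdown points or numerical performance.

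Two questions are left for further study. One is the sharp condition when the completion probability tends to zero. The other is asymptotic normality with a larger variance when $0<\nu<q$, which Theorem 3 does not exclude.

## Appendix. Proofs

Positive constants $c,C$ do not depend on $n$ or $j$, and $n$ is taken large. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and $L^4$ norms, and $B\asymp B'$ for $cB'\preceq B\preceq CB'$. The average over the main group is $P_N$, and $\|f\|_N^2=P_N|f|^2$. The subject index is usually omitted.

We use the following standard facts; see [4,18] for the first three.

(T1) For $k$ independent and identically distributed observations and a class of sets of Vapnik–Chervonenkis dimension $v$, all empirical frequencies are within $C(v/k)^{1/2}+s$ of the probabilities, except with probability $e^{-2ks^2}$. Slabs in $\mathbb R^d$, or their complements, intersected with a fixed set have dimension $O(d)$.

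(T2) An average of $k$ independent variables with bounded sub-exponential norms differs from its mean by more than $s$ with probability at most $2e^{-ck\min(s,s^2)}$. For sub-Gaussian variables the bound is $2e^{-cks^2}$. The unit sphere of $\mathbb R^d$ has a net of at most $9^d$ points such that the norm of any vector, or symmetric matrix, is at most twice the largest absolute value of its linear, or quadratic, form on the net.

(T3) (Efron–Stein.) If $F$ is a symmetric function of $k$ independent and identically distributed observations and $F^\circ$ does not involve the first one, then $\operatorname{var}F\le kE(F-F^\circ)^2$.

(T4) Suppose that a convex function has Hessian $\succeq cI$ on the ball of radius $r$ about $\delta^*$, and that its gradient at $\delta^*$ has norm $\gamma<cr$. Then it has a unique minimizer, within $\gamma/c$ of $\delta^*$. Indeed, its radial derivative is positive beyond that distance.

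### A.1. Standardization and weights

Put
$$
t=J^{1/2}(\beta-\beta_0),\qquad \delta_j=L_{(j-1)}^T(\xi_j-\xi_{0j})/b_j,\qquad z(t)=z-xt.
$$
Then $e_j(\beta,\xi_j)=b_j\{z_j(t)-\delta_j^Tz_{<j}(t)\}$, and $\mathcal I_0$ becomes the identity. From now on all matrices are expressed in the coordinates $\vartheta=(t,\delta_2,\dots,\delta_m)$. Newton's iteration is unaffected by this change.

**Lemma 1.** *Let $\varrho_n=(m/n_0)^{1/4}$. With probability tending to one, $|\tilde t|\le\varrho_n/3$, $\tilde\Sigma\asymp\Sigma_0$, $\tilde J\asymp J$, and $s_j\asymp b_j$ for all $j$. The constants for $\tilde\Sigma$ and $\tilde J$ do not depend on $\lambda$.*

*Proof.* By (C.4) and (2), $\tilde\beta$ is a convex M-estimator in a fixed model, with a bounded centered score and a positive definite expected Hessian. The sample Hessian is uniformly Lipschitz in $\beta$, so (T4) gives $\tilde\beta-\beta_0=O_p(n_0^{-1/2})$. Hence $|\tilde t|=O_p(\varrho_n^2)$.

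A coordinate $U_1$ of $U$ has $EU_1^2=1$. Its density is uniformly bounded for $m\ge3$, and its law is continuous for $m=2$. Therefore
$$
\sup_{m,s}P(|U_1-s|\le c)\to0\quad\text{as }c\to0. \tag{5}
$$
For a unit vector $a\in\mathbb R^m$, $a^Tz$ is distributed as $\tau U_1$, and $E(a^Txt)^2\le|t|^2$. By (C.2), for each $\eta>0$ there is thus $c>0$ with
$$
P(c\le|a^Tz(t)|\le1/c)\ge1-\eta\qquad(|a|=1,\ |t|\le\varrho_n). \tag{6}
$$
Take $\eta=\alpha q/4$ and apply (T1) to slabs in $(z,x)\in\mathbb R^{m(p+1)}$. With probability tending to one, for every unit $a$, the fraction of completers in $\mathcal N_1$ with $|a^Tz(\tilde t)|\notin[c,1/c]$ is below $\alpha$. The quantiles defining $\tilde\Sigma$ then satisfy $Q(a)\asymp a^T\Sigma_0a$ for all $a$. So $\Sigma_0$ has bounded discrepancy from $Q$. Hence $\tilde\Sigma$ does too, and $\tilde\Sigma\asymp\Sigma_0$.

For a unit $a\in\mathbb R^p$, the variable $|xa|^2$ has mean 1 and second moment at most $\bar\kappa^2$. The Paley–Zygmund and Markov inequalities give
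$$
P(|xa|^2\ge1/2)\ge1/(4\bar\kappa^2)>\alpha,\qquad P(|xa|^2>2/\alpha)\le\alpha/2.
$$
These events are half-spaces in the $p\times p$ matrix $x^Tx$. Since $X^T\tilde\Sigma^{-1}X\asymp X^T\Sigma_0^{-1}X$, the same argument gives $\tilde J\asymp J$.

It follows that $\tilde T\asymp T:=\|x\|_F^2$ and $M_j\asymp|z_{<j}(\tilde t)|/(j-1)^{1/2}$. Also $|z_{<j}(\tilde t)-z_{<j}|\le\varrho_nT^{1/2}$. With $C$ free of $\lambda$, we obtain
$$
w_j\le\lambda,\qquad w_jT^{1/2}\le C\lambda,\qquad w_j|z_{<j}|\le C(j-1)^{1/2}, \tag{7}
$$
and $1/w_j\le C\{\lambda+|z_{<j}|/(j-1)^{1/2}+T^{1/2}\}$. Since $ET=p$ and $E(|z_{<j}|^2\mid\tau)=(j-1)\tau^2$, the variables $1/w_j$ are tight, uniformly in $j$ and $n$.

Finally, $w_j|e_j(\tilde\beta,\xi_j)|/b_j=w_j|a^Tz(\tilde t)|$ with $a=(-\delta_j^T,1,0,\dots,0)^T$. Here $|a|\ge1$, with equality at $\delta_j=0$. Condition on $\mathcal N_1$ and apply (T1) on $\mathcal N_2$, with a union bound over $j$. By (6), (C.1) and the bounds on $w_j$, the median of these variables is at least $c$ for all $\delta_j$ and at most $C$ at $\delta_j=0$. Thus $s_j\asymp b_j$. ∎

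Until the end of the proof of Theorem 1, we condition on $\mathcal N_1$ and $\mathcal N_2$, and treat the preliminary estimators as an arbitrary non-random sequence satisfying Lemma 1. Convergence along every such sequence is uniform over them, and so implies unconditional convergence. Put $\omega_j=b_jW_j$ and
$$
y_j=\omega_jz_j,\quad u_j=\omega_jz_{<j},\quad f_j=\omega_jx_j,\quad V_j=\omega_jx_{<j},\quad d_j=[f_j;u_j]_j.
$$
All of these except $y_j$ are $\mathcal F_j$-measurable, and $y_j$ is conditionally symmetric. The matrices $S$ and $K$ equal $\sum_jE\chi(y_j)d_jd_j^T$ for $\chi=\psi'$ and $\chi=\psi^2$, respectively. Both functions $\chi$ are bounded and Lipschitz.

**Lemma 2.** *(a) We have $|f_j|+\|V_j\|_F\le C$, $|u_j|\le Cm^{1/2}$ and $\|f_j\|_4\le C\kappa_j$. Row $k$ of $V_j$ has $L^4$ norm at most $C\kappa_k$. For unit $g$, the variable $g^Tu_j$ has sub-Gaussian norm at most $C$, and $P(|g^Tu_j|\ge c,\ |y_j|\le1/c)\ge c$.*

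*(b) $S\asymp I$, $K\asymp I$, and $\sum_j\|v^Td_j\|_4^2\le C|v|^2$ for every $v$.*

*Proof.* The upper bounds in (a) follow from (7). For the sub-Gaussian bound, note that $|g^Tu_j|\le C(j-1)^{1/2}|g^Tz_{<j}|/|z_{<j}|$ and that $z_{<j}/|z_{<j}|$ is uniform on the unit sphere. The probability bound follows from (C.1), (6) and the tightness of $1/w_j$. Part (a) and (C.3) give the upper bounds in (b).

For the lower bounds, let $v=(g_1,\dots,g_m)$ with $g_1\in\mathbb R^p$, and put $\pi_j=\omega_j^2\chi(y_j)$. The quadratic form is $\sum_jB_j$, where
$$
B_j=E\pi_j(g_1^Tx_j+g_j^Tz_{<j})^2
$$
and the second summand is absent for $j=1$. By (6) and the bounds on $w_j$, for each $\eta>0$ there is $c_\eta>0$ with $P(R_j=1,\pi_j<c_\eta)\le\eta$.

Let $j\ge2$. Conditioning on $(\tau,X)$ and using (5) and (C.2) gives $P(|g_1^Tx_j+g_j^Tz_{<j}|<c|g_j|)\le q/4$ for small $c$. Taking $\eta=q/4$, we get $B_j\ge c|g_j|^2$. Consequently $E\pi_j(g_1^Tx_j)^2\le2B_j+C|g_j|^2\le CB_j$, and the resulting bound is trivial for $j=1$. By (C.3) and the Cauchy–Schwarz inequality,
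$$
\sum_jE\pi_j(g_1^Tx_j)^2\ge c_\eta(q-\bar\kappa\eta^{1/2})|g_1|^2.
$$
A small $\eta$ now gives $\sum_jB_j\ge c|v|^2$. ∎

### A.2. One visit at the true mean

Fix $j\ge2$ and drop it from the notation. Let $\hat\delta$ minimize $P_N\rho(y-u^T\delta)$, and put $r=y-u^T\hat\delta$. Let $A$ be the event on which
$$
P_Nuu^T\preceq C_1I,\qquad P_N\psi'(y+s)uu^T\succeq c_1I\ \text{ for all }s\in\mathbb R^N\text{ with }\|s\|_N\le1, \tag{8}
$$
and $|P_Nu\psi(y)|\le c_1r_0/4$, where $r_0=C_1^{-1/2}$.

For suitable $c_1$ and $C_1$ we have $P(A^c)\le Ce^{-cN}$. The first part of (8) follows from (T2). For the second, (T1) and Lemma 2 show that, for every unit $g$, at least $cN/2$ subjects have $|g^Tu|\ge c$ and $|y|\le1/c$. At most $cN/4$ subjects have $|s_i|>2c^{-1/2}$, and $\psi'$ is bounded below on compact sets. Lastly, $u\psi(y)$ is centered and sub-Gaussian, so
$$
P\{|P_Nu\psi(y)|>C(m/N)^{1/2}+s\}\le2e^{-cNs^2}. \tag{9}
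$$
On $A$, the Hessian of the loss is $\succeq c_1I$ for $|\delta|\le r_0$. By (T4),
$$
|\hat\delta|\le|P_Nu\psi(y)|/c_1\le r_0/4. \tag{10}
$$

Let $\mathcal G=\mathcal G_j$ be generated by the $\mathcal F_{ij}$, $i\in\mathcal N$. The next proof uses the leave-one-out approximation of El Karoui *et al.* [6]. Its combination of symmetry with a variance inequality is in the spirit of [8].

**Lemma 3.** *(a) For an $\mathcal F_j$-measurable scalar variable $a$, put $\mu=E\{a\psi'(y)u\}$ and*
$$
F(a)=1_A\big[P_Na\{\psi(r)-\psi(y)\}+\mu^T\hat\delta\big].
$$
*Then $E\{F(a)\mid\mathcal G\}=0$ and $N\,EF(a)^2\le C(m/N)^{1/2}\|a\|_4^2$.*

*(b) For non-random $g$, $E1_A(g^T\hat\delta)^2\le C|g|^2/N$.*

*(c) Put $\Gamma=P_NV\psi(r)$ and $\gamma^2=\|\Gamma\|_F^2+\|V^T\hat\delta\|_N^2$. Then $E(1_A\Gamma\mid\mathcal G)=0$ and $E1_A\gamma^2\le C/N$.*

*Proof.* Changing the signs of all $y_i$ preserves their law given $\mathcal G$ and preserves $A$. It changes the signs of $\hat\delta$ and $r$. This proves both statements on conditional means.

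(a) Assume $\|a\|_4=1$, so that $|\mu|\le C$. A superscript $\circ$ denotes quantities computed without subject 1. Put $r_i^\circ=y_i-u_i^T\delta^\circ$ for all $i$. On $A^\circ$ define
$$
H^\circ=\frac1N\sum_{i\ge2}\psi'(r_i^\circ)u_iu_i^T,\qquad \Delta=\frac1N(H^\circ)^{-1}u_1,\qquad Q^2=\frac1N\sum_{i\ge2}(u_i^T\Delta)^4,
$$
and let $\Delta=0$ and $Q=0$ otherwise. By (8) and Lemma 2, $|\Delta|\le Cm^{1/2}/N$ and $Q\le C(m/N)|\Delta|$. Given the subjects other than the first, each $u_i^T\Delta$, $i\ge2$, has sub-Gaussian norm at most $Cm^{1/2}/N$. This yields the sharper bound
$$
\|Q\|_4\le Cm/N^2. \tag{11}
$$

By the intermediate value theorem, there is a number $s$ with $s=\psi(r_1^\circ-su_1^T\Delta)$, and $|s|\le C$. Put $\delta^*=\delta^\circ+s\Delta$. Since $\sum_{i\ge2}u_i\psi(r_i^\circ)=0$ and $H^\circ\Delta=u_1/N$,
$$
P_Nu\psi(y-u^T\delta^*)=\frac1N\sum_{i\ge2}u_i\{\psi(r_i^\circ-su_i^T\Delta)-\psi(r_i^\circ)+s\psi'(r_i^\circ)u_i^T\Delta\}.
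$$
The expression in braces is at most $C(u_i^T\Delta)^2$ in absolute value. By (8), the right side has norm at most $CQ$. On $A\cap A^\circ$, (T4) therefore gives
$$
|\hat\delta-\delta^*|\le CQ,\qquad|\hat\delta-\delta^\circ|\le Cm^{1/2}/N. \tag{12}
$$

Let
$$
\Xi(\delta)=\sum_{i\ge2}\big[a_i\{\psi(y_i-u_i^T\delta)-\psi(y_i)\}+\mu^T\delta\big].
$$
On $A\cap A^\circ$ we have $(N-1)F^\circ=\Xi(\delta^\circ)$ and $NF=\Xi(\hat\delta)+a_1\{\psi(r_1)-\psi(y_1)\}+\mu^T\hat\delta$. Expand $\Xi$ from $\delta^\circ$ to $\delta^*$, and use (12) from $\delta^*$ to $\hat\delta$. This gives
$$
|NF-(N-1)F^\circ|\le C\Big\{|a_1|\Big(|u_1^T\delta^\circ|+\frac mN\Big)+|\hat\delta|+N(1+\|a\|_N)Q+|\nabla\Xi(\delta^\circ)^T\Delta|\Big\}.
$$
On this event, the first three terms have mean square at most $Cm/N$, by (9)–(11) and the independence of subject 1 from $\delta^\circ$. By the same independence, the last term has mean square at most $CN^{-2}E1_{A^\circ}|\nabla\Xi(\delta^\circ)|^2$.

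With $P^\circ$ the average over $i\ge2$,
$$
-\frac{\nabla\Xi(\delta^\circ)}{N-1}=\{P^\circ a\psi'(y)u-\mu\}+P^\circ a\{\psi'(r^\circ)-\psi'(y)\}u.
$$
The first part has mean square at most $Cm/N$. Since $\psi'$ is bounded and Lipschitz, (8) bounds the squared norm of the second part by
$$
CP^\circ a^2\{\psi'(r^\circ)-\psi'(y)\}^2\le C(P^\circ a^4)^{1/2}|\delta^\circ|.
$$
Its expectation on $A^\circ$ is at most $C(m/N)^{1/2}$.

Outside $A\cap A^\circ$, both $|NF|$ and $|(N-1)F^\circ|$ are at most $CN(1+P_N|a|)$, which contributes at most $CN^2e^{-cN}$ to the mean square. Hence $E\{NF-(N-1)F^\circ\}^2\le C(m/N)^{1/2}$. Since $EF=0$, (T3) proves (a).

(b) The matrix $H=E\psi'(y)uu^T$ is $\succeq cI$. For $a=g^TH^{-1}u$ we have $\mu=g$ and $P_Na\psi(r)=0$. Thus $1_Ag^T\hat\delta=F(a)+1_AP_Na\psi(y)$, and (b) follows.

(c) Parts (a) and (b) give $E1_A\{P_Na\psi(r)\}^2\le C\|a\|_4^2/N$ for every $a$. Summing over the entries of $V$ bounds $E1_A\|\Gamma\|_F^2$ by $C\sum_k\kappa_k^2/N$. By (12), $|V_1^T\hat\delta|\le|V_1^T\delta^\circ|+Cm^{1/2}/N$ on $A\cap A^\circ$, where $V_1$ belongs to subject 1. It is independent of $\delta^\circ$ and has bounded Frobenius norm. Part (b) for $N-1$ subjects therefore gives $E1_A|V_1^T\hat\delta|^2\le C/N$, since the contribution of $A\setminus A^\circ$ is exponentially small. ∎

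### A.3. All visits and a varying mean

We work on $\bigcap_jA_j$, whose probability is at least $1-Cme^{-cN}\to1$. For $|t|\le\varrho_n$, let $\hat\delta_j(t)$ correspond to $\hat\xi_j(\beta)$, and put
$$
u_j(t)=u_j-V_jt,\qquad r_j(t)=y_j-f_j^Tt-u_j(t)^T\hat\delta_j(t),\qquad \Gamma_j(t)=P_NV_j\psi\{r_j(t)\},
$$
$$
k_j(t)=f_j-V_j^T\hat\delta_j(t),\qquad h_j=f_j-V_j^T\tilde\delta_j.
$$

**Lemma 4.** *The functions $\hat\delta_j(t)$ are well defined and continuously differentiable. Uniformly in $|t|\le\varrho_n$,*
$$
\max_j\|r_j(t)-y_j\|_N=o_p(1),\qquad\sum_j\big\{\|\Gamma_j(t)\|_F^2+\|k_j(t)-f_j\|_N^2+\|h_j-f_j\|_N^2\big\}=o_p(1).
$$
*Moreover, $\sum_j\Gamma_j(0)^T\tilde\delta_j=o_p(N^{-1/2})$.*

*Proof.* Put $\phi_j=\|f_j\|_N+\gamma_j\le C$, with $\gamma_1=0$. Lemmas 2 and 3 give $\sum_j\gamma_j^2=O_p(m/N)$ and $\sum_j\phi_j^2=O_p(1)$.

By (8), the loss $P_N\rho\{y_j-f_j^Tt-u_j(t)^T\delta\}$ has Hessian $\succeq(c_1/2-C\varrho_n^2)I$ for $|\delta|\le r_0/2$. Its negative gradient at $\hat\delta_j(0)$ is
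$$
P_Nu_j(t)\big[\psi\{r_j(0)-k_j(0)^Tt\}-\psi\{r_j(0)\}\big]-\Gamma_j(0)t,
$$
which has norm at most $C|t|\phi_j$. Thus (T4) gives existence, uniqueness and
$$
|\hat\delta_j(t)-\hat\delta_j(0)|+\|r_j(t)-r_j(0)\|_N\le C\varrho_n\phi_j. \tag{13}
$$
Differentiability follows from the implicit function theorem. By (9) and (10), $\max_j|\hat\delta_j(0)|=o_p(1)$, which proves the claim on $r_j(t)$. Since $\|V_j\|_F\le C$, (13) also gives $\|\Gamma_j(t)\|_F+\|k_j(t)-f_j\|_N\le C(\gamma_j+\varrho_n\phi_j)$. This proves the claims on $\Gamma_j(t)$ and $k_j(t)$.

Lemma 3 and (13) also hold on $\mathcal N_3$, with $n_0$ in place of $N$. Hence, for non-random positive semidefinite matrices $Q_j$ with uniformly bounded traces,
$$
\sum_j\tilde\delta_j^TQ_j\tilde\delta_j=O_p(m/n_0+\varrho_n^2)=o_p(1). \tag{14}
$$
Now condition on $\mathcal N_3$. For $Q_j=EV_jV_j^T$, the left side of (14) is the conditional mean of $\sum_j\|h_j-f_j\|_N^2$. Next, the vectors $1_{A_j}\Gamma_j(0)^T\tilde\delta_j$ are martingale differences in $j$ by Lemma 3(c). For $Q_j=NE\{1_{A_j}\Gamma_j(0)\Gamma_j(0)^T\}$, the left side of (14) is therefore $N$ times the conditional mean square of their sum. Markov's inequality completes the proof. ∎

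**Lemma 5.** *Let $\chi$ be $\psi'$ or $\psi^2$, and let either $h_j^*=h_j$ for all $j$ or $h_j^*=k_j(t)$ for all $j$. Uniformly in $|t|\le\varrho_n$,*
$$
\Big\|\sum_jP_N\chi\{r_j(t)\}[h_j;u_j(t)]_j[h_j^*;u_j(t)]_j^T-\sum_jE\chi(y_j)d_jd_j^T\Big\|=o_p(1).
$$

*Proof.* The matrix consists of a $p\times p$ corner, two borders, and one diagonal block for each $j\ge2$. We bound these separately. Let $\eta_n=\sup_t\max_j\|r_j(t)-y_j\|_N=o_p(1)$, and note that $\sum_j(P_N|f_j|^4)^{1/2}=O_p(1)$ by (C.3).

In the corner, replacing $h_j$ and $h_j^*$ by $f_j$ costs $o_p(1)$, by Lemma 4 and the Cauchy–Schwarz inequality. Replacing $r_j(t)$ by $y_j$ costs at most $C\eta_n\sum_j(P_N|f_j|^4)^{1/2}$. The remaining sampling error has expected norm at most $CN^{-1/2}\sum_j\kappa_j^2$.

For a border, (8) gives $\|P_Nu_j(t)g^T\|_F\le C\|g\|_N$ for any vector variable $g$. Replace successively $h_j^*$ (or $h_j$) by $f_j$, $u_j(t)$ by $u_j$, and $r_j(t)$ by $y_j$. The squared Frobenius norm of the change is at most
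$$
C\sum_j\big\{\|h_j^*-f_j\|_N^2+\|h_j-f_j\|_N^2+\varrho_n^2\|f_j\|_N^2+\eta_n(P_N|f_j|^4)^{1/2}\big\}=o_p(1).
$$
The sampling error has expected squared Frobenius norm at most $C(m/N)\sum_j\kappa_j^2\to0$.

In a diagonal block, replacing $u_j(t)$ by $u_j$ costs at most $C\varrho_n$. For $g$ in the net of (T2) and any fixed $l>0$,
$$
\big|P_N[\chi\{r_j(t)\}-\chi(y_j)](g^Tu_j)^2\big|\le Cl^2\eta_n+CP_N(g^Tu_j)^21(|g^Tu_j|>l).
$$
There are at most $m9^m$ pairs $(j,g)$, and $m=o(N)$. By (T2), the last average and $P_N\chi(y_j)(g^Tu_j)^2$ are within $o_p(1)$ of their means, uniformly over these pairs. The first of these means is at most $C/l^2$. Let $n\to\infty$ and then $l\to\infty$. ∎

### A.4. Proof of Theorem 1

Part (c) is Lemma 2(b). Put $\vartheta(t)=(t,\hat\delta_2(t),\dots,\hat\delta_m(t))$ and
$$
\Psi(t)=\sum_jP_N[h_j;u_j(t)]_j\,\psi\{r_j(t)\},\qquad\zeta=\sum_jd_j\psi(y_j).
$$
By Step 3, $\Psi(t)=(G(t),0)$, and $G(t)=0$ is Equation (3). By (2), the summands of $\zeta$ are martingale differences, so $E\zeta=0$ and $\operatorname{var}\zeta=K$.

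*The value at zero.* Let $\ell=(\ell_1,\dots,\ell_m)$ be non-random with $|\ell|\le C$, and put $a_j=\ell^Td_j$. The definition of $F$ in Lemma 3 gives the identity
$$
\ell^T\Psi(0)=P_N\ell^T\zeta-\ell^TS\vartheta(0)+\sum_{j\ge2}F_j(a_j)-\ell_1^T\sum_{j\ge2}\Gamma_j(0)^T\tilde\delta_j.
$$
The $F_j(a_j)$ are martingale differences. By Lemmas 2(b) and 3(a), their sum has mean square at most $CN^{-1}(m/N)^{1/2}$. With Lemma 4, we obtain
$$
\ell^T\Psi(0)=P_N\ell^T\zeta-\ell^TS\vartheta(0)+o_p(N^{-1/2}). \tag{15}
$$

*The derivative.* Let a dot denote differentiation in $t$. Since $\dot r_j=-[k_j(t);u_j(t)]_j^T\dot\vartheta$,
$$
\dot\Psi(t)=-\sum_jP_N\psi'\{r_j(t)\}[h_j;u_j(t)]_j[k_j(t);u_j(t)]_j^T\,\dot\vartheta(t)-\big(0,\Gamma_2(t)^T,\dots,\Gamma_m(t)^T\big)^T.
$$
Lemmas 4 and 5 give $\dot\Psi=-\{S+o_p(1)\}\dot\vartheta+o_p(1)$ in operator norm, uniformly in $|t|\le\varrho_n$. Partition $S$ according to $t$ and $(\delta_2,\dots,\delta_m)$. The lower block of $\dot\Psi$ is zero and the upper block of $\dot\vartheta$ is $I_p$. The lower block of $\dot\vartheta$ is therefore $-S_{22}^{-1}S_{21}+o_p(1)$, which is bounded in probability. Thus, uniformly in $t$,
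$$
\dot\Psi=-S\dot\vartheta+o_p(1),\qquad\dot G=-S_*+o_p(1), \tag{16}
$$
where $S_*=S_{11}-S_{12}S_{22}^{-1}S_{21}\asymp I_p$.

*The root.* For $\ell=(\ell_1,-S_{22}^{-1}S_{21}\ell_1)$ we have $\ell^TS\vartheta(0)=0$. Hence (15) gives $G(0)=O_p(N^{-1/2})=o_p(\varrho_n)$. By (16), with probability tending to one, $t\mapsto t+S_*^{-1}G(t)$ is a contraction of the ball $|t|\le\varrho_n$ into itself. So $G$ has a unique zero $\hat t$ in the ball, and $\hat t=O_p(N^{-1/2})$. By (16) again, a Newton step from any point of the ball at least halves the distance to $\hat t$. Since $|\tilde t|$ and $|\hat t|$ are at most $\varrho_n/3$, the iterates stay in the ball and converge to $\hat t$.

*The limit law.* Put $\hat\vartheta=\vartheta(\hat t)$. Integrating (16) gives
$$
0=\Psi(\hat t)=\Psi(0)-S\{\hat\vartheta-\vartheta(0)\}+o_p(N^{-1/2})
$$
in Euclidean norm. For any sequence of unit vectors $v$, combine this with (15) for $\ell=S^{-1}v$ to get
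$$
v^T\hat\vartheta=P_N\,v^TS^{-1}\zeta+o_p(N^{-1/2}).
$$
The variable $v^TS^{-1}\zeta$ has variance $v^T\Omega v\asymp1$. Burkholder's inequality and Lemma 2(b) give $\|\ell^T\zeta\|_4^2\le C\sum_j\|\ell^Td_j\|_4^2\le C$. Lyapunov's theorem, $N/n\to1$ and the Cramér–Wold device prove (a).

Lemma 5 at $t=\hat t$ gives $\|\hat S-S\|+\|\hat K-K\|=o_p(1)$. Since $S\asymp I$ and $K\asymp I$, the eigenvalues of $\Omega^{-1}\hat\Omega$ tend uniformly to one. They do not depend on the coordinates, which proves (b). ∎

### A.5. Proof of Theorem 2

Here $c$ and $C$ do not depend on $\lambda$. We write $\eta_\lambda$ for non-random quantities that tend to zero, uniformly in $j$, as $n\to\infty$ and then $\lambda\to\infty$. Call visit $j$ regular if $j>\lambda$ or $\sigma\equiv1$.

Condition on $\mathcal N_1$. For each regular visit there is a number $\mu_j>0$ with
$$
P(|\mu_jw_j\sigma-1|>\eta_\lambda)\le\eta_\lambda. \tag{17}
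$$
For $j\le\lambda$ and $\sigma\equiv1$, take $\mu_j=\lambda$ and use the tightness of $M_j$ and $\tilde T$. For $j>\lambda$, put $B=L_{(j-1)}^T\{\tilde\Sigma_{(j-1)}\}^{-1}L_{(j-1)}\asymp I$ and $\mu_j^2=\operatorname{tr}B/(j-1)\asymp1$. The variable $Z_{<j}^TBZ_{<j}/(j-1)$ has mean $\mu_j^2$ and variance at most $C/(j-1)$. Since $\tilde t\to0$, the ratio $M_j/(\sigma\mu_j)$ is close to one in probability. Also, $M_j$ attains the maximum defining $w_j$ with probability $1-\eta_\lambda$. This proves (17).

Given $\sigma$ and $\mathcal F_j$, the variable $z_j$ is $N(0,\sigma^2)$. Among intervals of a given length, the centered one has the largest probability under this law. By (17), for all $\delta$ and $s>0$,
$$
P\{R_j=1,\ \mu_jw_j|z_j(\tilde t)-\delta^Tz_{<j}(\tilde t)|\le s\}\le P(R_j=1)\{2\Phi(s)-1\}+\eta_\lambda.
$$
At $\delta=0$ equality holds up to $\eta_\lambda$, because $x_j^T\tilde t/\sigma\to0$ in probability. By (T1) and (C.1), $|\mu_js_j/b_j-1|\le\eta_\lambda$ for all regular visits, with probability tending to one. On this event, conditioning also on $\mathcal N_2$,
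$$
P(R_j=1,\ |\omega_j\sigma-1|>\eta_\lambda)\le\eta_\lambda.
$$

For regular $j\le\lambda$ we have $\omega_j\sigma\le2$. For $j>\lambda$, (7) gives $\omega_j\sigma\le C(j-1)^{1/2}/|Z_{<j}|$, whose eighth moment is bounded when $\lambda\ge10$. The function $g_\chi(s)=s^2E\chi(sZ)$ is continuous and at most $Cs^2$. Consequently,
$$
ER_j\{g_\chi(\omega_j\sigma)-g_\chi(1)\}^2\le\eta_\lambda. \tag{18}
$$

Put $\bar d_j=[x_j/\sigma;Z_{<j}]_j$. Then
$$
\mathcal I=\sum_jER_j\bar d_j\bar d_j^T,\qquad E\chi(y_j)d_jd_j^T=ER_jg_\chi(\omega_j\sigma)\bar d_j\bar d_j^T,\qquad\sum_j\|v^T\bar d_j\|_4^2\le C|v|^2.
$$
By (18) and the Cauchy–Schwarz inequality, the total contributions of the regular visits to $S-E\psi'(Z)\,\mathcal I$ and to $K-E\psi^2(Z)\,\mathcal I$ have operator norm at most $\eta_\lambda$. The proof of Lemma 2(b), with $\pi_j=R_j\sigma^{-2}$, gives $\mathcal I\asymp I$. This proves (a).

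For (b), fix $\lambda$. The finitely many visits $j\le\lambda$ contribute $O(\kappa_j)=o(1)$ to the corner and borders of $S$, $K$ and $\mathcal I$. Up to $o(1)$, these matrices are therefore block diagonal, with one block for $(\delta_j)_{j\le\lambda}$ and one for $(t,(\delta_j)_{j>\lambda})$. Their inverses are bounded, so the $t$-blocks of $\Omega$ and $\mathcal I^{-1}$ are determined by the second block up to $o(1)$. The comparison for regular visits applies to that block. ∎

### A.6. Proof of Theorem 3

Condition on the dropout indicators and on the responses at visits $2,\dots,m-1$. Their law does not involve $(\beta_0,g)$. Let $n_c$ be the number of completers, and let $B$ be the $n_c\times(m-2)$ matrix of their responses at these visits.

Give $\beta_0$ and the entries of $g$ independent $N(0,a)$ priors. The posterior of $\beta_0$ is normal with precision
$$
a^{-1}+n+\mathbf 1^T(m^{-1}I+aBB^T)^{-1}\mathbf 1.
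$$
As $a\to\infty$, this tends to $n+m|\Pi\mathbf 1|^2$, where $\Pi$ projects onto the orthogonal complement of the columns of $B$. An interval of given length has the largest posterior probability when it is centered at the posterior mean. Since the maximal risk is at least the Bayes risk, it is at least
$$
2E\,\Phi\Big[-s\Big\{\frac{n+m|\Pi\mathbf 1|^2}{n(1+qm)}\Big\}^{1/2}\Big].
$$
By rotation invariance, $E(|\Pi\mathbf 1|^2\mid n_c)=(n_c-m+2)_+$. Since $n_c/n\to q$ in probability and $m\to\infty$, the mean of the fraction tends to $(1-\nu/q)_+$. The function $y\mapsto\Phi(-sy^{1/2})$ is convex, so Jensen's inequality completes the proof. ∎

## References

[1] J.D. Angrist and A.B. Krueger, *Split-sample instrumental variables estimates of the return to schooling*, J. Bus. Econom. Statist. 13 (1995), pp. 225–235.

[2] A. Aue, S. Hörmann, and M. Ofner, *Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout*, preprint (2026), arXiv:2609.23617.

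[3] P.C. Bellec, Y. Shen, and C.-H. Zhang, *Asymptotic normality of robust M-estimators with convex penalty*, preprint (2021), arXiv:2107.03826.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[5] H. Chung and T. Lumley, *Large cluster asymptotics for GEE: Working correlation models*, UW Biostatistics Working Paper 301, 2006.

[6] N. El Karoui, D. Bean, P.J. Bickel, C. Lim, and B. Yu, *On robust regression with high-dimensional predictors*, Proc. Natl. Acad. Sci. USA 110 (2013), pp. 14557–14562.

[7] G. Frahm and U. Jaekel, *A generalization of Tyler's M-estimators to the case of incomplete data*, Comput. Statist. Data Anal. 54 (2010), pp. 374–393.

[8] L. Lei, P.J. Bickel, and N. El Karoui, *Asymptotics for high dimensional regression M-estimates: Fixed design results*, Probab. Theory Related Fields 172 (2018), pp. 983–1079.

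[9] L. Lin, F. Su, W. Mou, P. Ding, and M.J. Wainwright, *When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators*, preprint (2024), arXiv:2411.02909.

[10] E. Mammen, *Asymptotics with increasing dimension for robust regression with applications to the bootstrap*, Ann. Statist. 17 (1989), pp. 382–400.

[11] R.A. Maronna, W.A. Stahel, and V.J. Yohai, *Bias-robust estimators of multivariate scatter based on projections*, J. Multivariate Anal. 42 (1992), pp. 141–161.

[12] J. Pan, T. Nummi, and K. Liu, *Modeling of mean-covariance structures in generalized estimating equations with dropouts*, Stat. Interface 6 (2013).

[13] S. Portnoy, *Asymptotic behavior of M estimators of p regression parameters when p²/n is large; II. Normal approximation*, Ann. Statist. 13 (1985), pp. 1403–1417.

[14] M. Pourahmadi, *Joint mean–covariance models with applications to longitudinal data: Unconstrained parameterisation*, Biometrika 86 (1999), pp. 677–690.

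[15] G. Qin and Z. Zhu, *Robust estimation of mean and covariance for longitudinal data with dropouts*, J. Appl. Stat. 42 (2015), doi:10.1080/02664763.2014.999033.

[16] C.R. Rao, *Least squares theory using an estimated dispersion matrix and its application to measurement of signals*, Proc. Fifth Berkeley Symp. Math. Statist. Probab. 1 (1967), pp. 355–372.

[17] P.J. Rousseeuw, *Least median of squares regression*, J. Amer. Statist. Assoc. 79 (1984), pp. 871–880.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[19] M. Xie and Y. Yang, *Asymptotics for generalized estimating equations with large cluster sizes*, Ann. Statist. 31 (2003), pp. 310–347.
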